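# Asymptotically Sharp Bounds on the Critical Angle for Speed-Only Deconfliction of Many Fixed-Wing Aircraft

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the headings of $N$ aircraft may differ if speed changes alone must keep them apart. The aircraft fly forever on straight planar tracks, start at least $R$ apart, and must remain at least $d<R$ apart. Their speeds are planned centrally, with no acceleration bound, within a band of ratio $\kappa=v_{max}/v_{min}>1$. Let $\theta_c(N)$ be the supremum of the heading spreads for which a safe plan always exists. We prove that every limit point of $N\theta_c(N)$, as $N\to\infty$, lies between $(1-2d/R)\Lambda$ and $\Lambda$, where

$$\Lambda=\frac{\sqrt3}{2}\Big(\frac Rd\Big)^2\Big(\kappa-\frac1\kappa+2\ln\kappa\Big).$$

The constant is therefore sharp as $R/d\to\infty$. The lower bound comes from an explicit speed schedule, and the upper bound from a horn-shaped fleet. If each aircraft must hold one speed, the last factor in the upper bound drops to $4\ln\kappa$.

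## I. Introduction

Changing speed is an attractive way to resolve aircraft conflicts, because every vehicle stays on its track. The planning of speeds along fixed paths goes back to Kant and Zucker [1]. For air traffic, the authors of [2, 3] compute conflict-free speeds by mixed-integer programming, and [4] gives tests for whether a pair of aircraft can be separated under control bounds. The work in [5] shows that a related problem with axis-parallel lanes and deadlines is NP-complete. In [6], every acyclic assignment of priorities is shown to be feasible for robots that can wait outside the conflict zone. The paper [7] bounds the lateral displacements needed by intersecting aircraft flows.

The closest work is the hybrid protocol of Garg and Panagou [8]. Its *Change-u* mode freezes the headings of two aircraft, slows one to $v_{min}$ and accelerates the other to $v_{max}$. The mode is used when the headings differ by less than a *critical angle*, which depends on $v_{max}/v_{min}$ and on the ratio of the initial separation to the safety distance. When a third aircraft arrives, the protocol changes to a mode that involves turning. This raises a natural question: what is the critical angle for $N$ aircraft?

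The works above treat a given instance, or a pair, or vehicles that can stop or leave their tracks. We are not aware of an earlier worst-case bound of the kind sought here. Our contributions are the following.

(i) For $R\ge2d$, any $\eta>0$ and all sufficiently small heading spreads $\theta$, we construct a safe schedule for any fleet of at most $(1-2d/R-\eta)\Lambda/\theta$ aircraft. The required smallness of $\theta$ does not depend on $R/d$.

(ii) As $\theta\to0$, we construct fleets of at most $(1+o(1))\Lambda/\theta$ aircraft that have no safe schedule. This is a smaller number than the one obtained by aiming all aircraft at one point.

(iii) We show that for each $\kappa>1$, large $R/d$ and large $N$, one constant speed per aircraft gives a strictly smaller critical angle than time-varying speeds.

For comparison, assigning speeds that increase from the rear of the fleet to the front easily handles order $R/(\theta d)$ aircraft. The true order is $R^2/(\theta d^2)$.

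Section II states the problem. Section III defines the schedule, and Section IV proves that it is safe and admissible. Section V constructs the unresolvable fleets and derives the bounds on the critical angle. Section VI gives numerical values, and Section VII lists open questions.

## II. Modeling and Problem Statement

### A. System Description

We use the unicycle model of [8] with the turn rate set to zero, as in the Change-u mode. Time is scaled so that $v_{min}=1$ and $v_{max}=\kappa>1$. Aircraft $i$ starts at $(x_i,y_i)$, has constant heading $\theta_i$, and has position $\mathbf r_i=(X_i,Y_i)$ governed by

$$\dot X_i=v_i(t)\cos\theta_i,\qquad \dot Y_i=v_i(t)\sin\theta_i,\qquad 1\le v_i(t)\le\kappa .\tag{1}$$

A *schedule* is a choice of measurable speeds obeying these bounds. It is *safe* if $\|\mathbf r_i(t)-\mathbf r_j(t)\|\ge d$ for all $i\ne j$ and $t\ge0$. A *fleet of spread* $\theta\in(0,\pi)$ is a set of aircraft satisfying two assumptions.

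**Assumption 1.** $\|\mathbf r_i(0)-\mathbf r_j(0)\|\ge R$ for all $i\neq j$, where $R>d>0$.

**Assumption 2.** $|\theta_i|\le\theta/2$ for all $i$.

**Remark 1.** The distances $R$ and $d$ are $R_c$ and $d_m$ in [8], where Assumption 1 is strict. Our bounds on the critical angle are continuous in $R$, so this makes no difference.

### B. Problem Statement

For $N\ge2$, the *critical angle* $\theta_c(N)$ is the supremum of those $\theta$ for which every fleet of spread $\theta$ with at most $N$ aircraft has a safe schedule. We define $\theta_c^{\rm const}(N)$ in the same way, allowing only schedules in which each $v_i$ is constant. The problem is to determine how these angles depend on $N$, $R/d$ and $\kappa$.

### C. Notations

We write $(\cdot)_+=\max\{\cdot,0\}$ and

$$\delta=\frac dR,\qquad \alpha=2\tan\frac\theta2,\qquad a_i=\tan\theta_i,\qquad \rho=\frac{2}{\sqrt3R^2},\qquad c=\frac{2R}{\sqrt3}.$$

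Thus $|a_i|\le\alpha/2$ and $Y_i=y_i+a_i(X_i-x_i)$. A set of points is *$R$-separated* if its pairwise distances are at least $R$. The number $\rho$ is the density of the hexagonal lattice of spacing $R$. By averaging over translates of this lattice, a region of area $S$ contains $\lceil\rho S\rceil$ points that are $R$-separated. Finally, let

$$F(u)=u+\ln(u-1),\qquad \Phi(k)=k-\frac1k+2\ln k,\qquad\text{so that}\quad \Lambda=\frac{\Phi(\kappa)}{\rho d^2}.$$

The function $F$ is increasing and concave on $(1,\infty)$, with $F'(u)=1/(1-1/u)$.

**Lemma 1.** *For $k>1$ and $\zeta>1$ we have $F(k\zeta)-F(\zeta)\ge\Phi(k)$, with equality at $\zeta=1+1/k$.*

*Proof.* The derivative of the left side in $\zeta$ is

$$(k-1)\Big(1-\frac1{(k\zeta-1)(\zeta-1)}\Big).$$

It changes sign once, from negative to positive, at $\zeta=1+1/k$. The value there is $\Phi(k)$. ∎

### D. Design Overview

The following heuristic explains the constant; the proofs do not rely on it. After flying a distance $D$, the aircraft from a strip of width $\theta D$ may all have drifted into one lane. In single file they need $u=\rho d\theta D$ times the length that they occupied initially. If $u>1$, each of them pushes those ahead forward by $d(1-1/u)$, which raises $u$ by $\rho d^2\theta/F'(u)$. The front of the fleet can have flown at most $\kappa$ times as far as the rear. This suggests the condition $\rho d^2\theta N\le F(\kappa u)-F(u)$ for all $u>1$, which by Lemma 1 is $N\theta\le\Lambda$.

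The schedule cuts the fleet into blocks along the $x$-axis and superposes three motions.

| Motion | Purpose |
|---|---|
| Open-Windows | Gives each block a moving interval long enough for its worst queue |
| Spread-Out | Slowly arranges the whole fleet in single file |
| Give-Way | Separates the members of a block until the file is complete |

Priorities follow one fixed order, as with the acyclic priorities of [6].

## III. Components of the Speed Schedule

In Sections III and IV we fix $\eta>0$ and assume

$$R\ge2d,\qquad \theta\le1,\qquad N\theta\le(1-2\delta-\eta)\Lambda .\tag{2}$$

Label the aircraft and shift the origin so that $0=x_1\le\dots\le x_N$. Let $0<\varepsilon\le\min\{1/100,(\kappa-1)/5\}$, to be fixed in Lemma 2, and set

$$\chi=\sqrt{1-2\delta^2},\qquad K=\frac{\sqrt2\,\delta}{\chi},\qquad \sigma=\frac{(1+\varepsilon)d}{\chi},\qquad \nu=1+\varepsilon,\qquad k=\frac{\kappa-3\varepsilon}{\nu}>1,$$

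$$\ell=\frac R\varepsilon,\qquad M=\frac\Lambda\theta\ge N,\qquad t_0=\frac{\varepsilon R}{\alpha\kappa},\qquad T=\frac{\sigma M}{\varepsilon}.$$

Since $\delta\le1/2$ and $\varepsilon\le1/100$,

$$K\le1,\qquad 1+K^2=\chi^{-2},\qquad \tfrac75\sigma\le KR\le\sqrt2\,\sigma,\qquad d\le\sigma\le\tfrac32d.\tag{3}$$

Aircraft $i$ belongs to block $b(i)=\lfloor x_i/\ell\rfloor$. Its initial offset in the block is $\xi_i=x_i-b(i)\ell$. Block $b$ has $n_b\ge0$ members.

### A. Open-Windows

Define

$$U(D)=(1+2\varepsilon)\rho\sigma\big((1+\varepsilon)\alpha D+c\big),\qquad L_b(D)=\min\{\sigma n_b,\ \ell U(D)\}.$$

Here $L_b(D)$ is the length reserved for block $b$ once it has advanced by $D$. Let $\lambda$ be the slope of the affine function $U$, and let $\gamma=U(\nu t_0)$. The least advances that provide these lengths obey a queueing recursion of Lindley's type [9]:

$$E_0(t)=\nu t,\qquad E_{b+1}(t)=\max\big\{\nu t,\ E_b(t)+L_b(E_b(t))-\ell\big\}.\tag{4}$$

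These functions may grow too fast to be flown. Each block therefore anticipates them, and advances by

$$D_b(t)=\sup_{\tau\ge0}\big(E_b(t+\tau)-k\nu\tau\big).\tag{5}$$

The window of block $b$ runs from $Z_b=b\ell+D_b$ to $Z_{b+1}$.

### B. Spread-Out

The nominal advance and the nominal ordinate of aircraft $i$ are

$$A_i(t)=D_{b(i)}(t)+\frac{\varepsilon t\,i}{M},\qquad z_i(t)=y_i+a_iA_i(t).$$

The second term of $A_i$ contributes a gap of at least $\varepsilon t/M$ between any two aircraft. The part of the gap $\sigma$ still missing is $s(t)=(\sigma-\varepsilon t/M)_+$, which vanishes for $t\ge T$.

### C. Give-Way

A *chain* is a sequence $i_1<\dots<i_n$ of members of one block, with $n\ge1$. Its *variation* is $V(t)=\sum_{m<n}|z_{i_{m+1}}(t)-z_{i_m}(t)|$. The offset assigned to aircraft $j$ is

$$h_j(t)=\max_{\text{chains ending at }j}\big((n-1)s(t)-KV(t)\big).\tag{6}$$

With $\mu(t)=\min\{1,t/t_0\}$, the schedule is

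$$X_i(t)=x_i+A_i(t)+\mu(t)\big(h_i(t)-\xi_i\big),\qquad v_i=\dot X_i/\cos\theta_i .\tag{7}$$

## IV. Analysis of the Individual Components

### A. Feasibility of Open-Windows

**Lemma 2.** *There is a choice of $\varepsilon$, depending only on $(\kappa,\eta)$, such that for all $\theta$ small enough in terms of $(\kappa,\eta)$, condition (2) implies*

$$\gamma<1,\qquad \lambda\sigma N\le(1-\gamma)\Phi(k).\tag{8}$$

*Proof.* In this proof, implied constants depend only on $\kappa$. Since $\rho c=4/(3R)$, we have $\gamma=4\delta/(3\chi)+O(\varepsilon)$. Moreover $4\delta/(3\chi)\le2\sqrt2/3<1$. Since $\alpha=\theta(1+O(\theta^2))$,

$$\frac{(1-\gamma)\Phi(k)}{\lambda\sigma}=\Big(\chi^2-\frac43\delta\chi+O(\varepsilon+\theta^2)\Big)\frac\Lambda\theta .$$

As $2\delta^2+\chi^2=1$, the Cauchy–Schwarz inequality gives $2\delta+\frac43\chi\le\sqrt{2+16/9}<2$. Hence

$$\chi^2-\tfrac43\delta\chi=1-\delta\big(2\delta+\tfrac43\chi\big)\ge1-2\delta.$$

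It remains to take $\varepsilon$ and $\theta$ so small that $\gamma<1$ and the error term is at most $\eta$ in absolute value. ∎

From now on $\varepsilon$ is fixed and (8) holds.

**Lemma 3.** *Each $D_b$ is Lipschitz, with $\nu\le\dot D_b\le k\nu$ almost everywhere and $D_b(t)=\nu t$ for $t\le t_0$. Furthermore,*

$$Z_{b+1}-Z_b\ge L_b(D_b)\ge0 .\tag{9}$$

*Proof.* We first show that

$$E_b(t)\le\nu t+(k-1)\nu(t-t_0)_+ .\tag{10}$$

Fix $t$ and put $u_b=U(E_b(t))$. If $u_0\le1$, then (4) gives $E_b(t)=\nu t$ for all $b$ by induction. This covers all $t\le t_0$, because $\gamma<1$.

Suppose instead that $u_0>1$, so that $u_b\ge u_0>1$ for all $b$. If $u_{b+1}>u_b$, write $L=L_b(E_b(t))$. Since $\ell\ge L/u_b$ and $L\le\sigma n_b$,

$$u_{b+1}-u_b=\lambda(L-\ell)\le\lambda\sigma n_b\Big(1-\frac1{u_b}\Big).$$

By concavity, $F(u_{b+1})-F(u_b)\le\lambda\sigma n_b$. This also holds trivially if $u_{b+1}\le u_b$. Summing and using (8), we obtain

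$$F(u_b)-F(u_0)\le(1-\gamma)\Phi(k).$$

Write $u_0=\gamma+(1-\gamma)\zeta$ with $\zeta>1$. The value of $U$ at the right side of (10) is then $u^*=\gamma+(1-\gamma)k\zeta$. By Lemma 1,

$$F(u^*)-F(u_0)=(1-\gamma)(k-1)\zeta+\ln\frac{k\zeta-1}{\zeta-1}\ge(1-\gamma)\big(F(k\zeta)-F(\zeta)\big)\ge(1-\gamma)\Phi(k).$$

Thus $u_b\le u^*$, which proves (10).

By (5) and (10), $\nu t\le D_b(t)\le\nu t+(k-1)\nu(t-t_0)_+$. In particular, $D_b$ is finite and equals $\nu t$ on $[0,t_0]$. Induction in (4) shows that $E_b(t)-\nu t$ is nondecreasing in $t$, and by (5) so is $D_b(t)-\nu t$. On the other hand,

$$D_b(t)-k\nu t=\sup_{t'\ge t}\big(E_b(t')-k\nu t'\big)$$

is nonincreasing. These two facts give the bounds on $\dot D_b$.

Finally, the map $\Gamma(D)=D+L_b(D)-\ell$ is continuous and increasing on $\mathbb R$. As $L_b$ is nondecreasing, every $\tau\ge0$ satisfies

$$\Gamma\big(E_b(t+\tau)-k\nu\tau\big)\le\Gamma\big(E_b(t+\tau)\big)-k\nu\tau\le E_{b+1}(t+\tau)-k\nu\tau\le D_{b+1}(t).$$

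Taking the supremum over $\tau$ gives $\Gamma(D_b)\le D_{b+1}$, which is (9). ∎

Since $N\le M$ and $D_b(t)\ge t$, Lemma 3 implies

$$A_i(0)=0,\qquad 1+\varepsilon\le\dot A_i\le\kappa-2\varepsilon,\qquad A_i\le(1+\varepsilon)D_{b(i)} .\tag{11}$$

### B. Feasibility of Give-Way

A queue can wander sideways and collect aircraft from a wide region. The next lemma bounds the gain in terms of the variation, which is the quantity penalized in (6).

**Lemma 4.** *Let $(x_m,y_m)$, $1\le m\le n$, be $R$-separated points with $x_1\le\dots\le x_n\le x_1+\ell$. Suppose that $|z_m-y_m|\le w/2$ for all $m$, and let $V=\sum_{m<n}|z_{m+1}-z_m|$. Then*

$$n\le\rho(\ell+c)(w+c)+\frac{4V}{3R}.$$

*Proof.* See Appendix A. ∎

In the rest of this section, $C$ denotes constants that depend only on $(\kappa,\eta)$.

**Lemma 5.** *The offsets have the following properties.*

(a) *If $i<j$ lie in the same block, then $h_j\ge h_i+s-K|z_j-z_i|$.*

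(b) *If $j$ lies in block $b$, then $0\le h_j\le L_b(D_b)-s$.*

(c) *Each $h_j$ is Lipschitz, $h_j\le CR$, and $|\dot h_j|\le C\theta$ almost everywhere.*

*Proof.* For (a), append $j$ to a maximizing chain for $i$.

The one-element chain shows that $h_j\ge0$. By (11), Lemma 4 applies to every chain of block $b$ with $w=(1+\varepsilon)\alpha D_b$. Using $\ell+c\le(1+2\varepsilon)\ell$ and (3), we get

$$\sigma n\le\ell U(D_b)+\tfrac{20}{21}KV .\tag{12}$$

Hence $ns-KV\le\sigma n-KV\le\min\{\sigma n_b,\ell U(D_b)\}$, which proves (b).

For $t\ge T$ we have $s=0$, so $h_j=0$. For $t\le T$ we have $U(D_b)\le1+\lambda\kappa T\le C$, because $\lambda T\le C\rho\sigma^2\Lambda\le C$. Part (b) then gives $h_j\le CR$.

A maximizing chain has nonnegative value, so $KV\le\sigma n$. For $t\le T$, (12) therefore gives

$$n\le21\,\ell U(D_b)/\sigma\le CR/\sigma.$$

The function $h_j$ is a maximum of finitely many Lipschitz functions, so at almost every time its derivative is that of a maximizing one. Since $|\dot z_i|\le\alpha\kappa/2$,

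$$|\dot h_j|\le\frac{CR}{\sigma}\Big(\frac\varepsilon M+K\alpha\kappa\Big)\le C\theta .$$

The last step uses $1/M\le C\theta\delta^2$ and (3). ∎

### C. Safety and Input Bounds

**Theorem 1.** *For every $\kappa>1$ and $\eta>0$ there is $\theta_*=\theta_*(\kappa,\eta)>0$ with the following property. If $R\ge2d$, $\theta\le\theta_*$ and $N\theta\le(1-2d/R-\eta)\Lambda$, then (7) is a safe schedule for every fleet of $N$ aircraft of spread $\theta$.*

*Proof.* **Input bounds.** Let $e_i=\mu\,(h_i-\xi_i)$. By Lemma 5(c), $|e_i|\le CR$ and $|\dot e_i|\le CR/t_0+C\theta\le C\theta$. By (11), $X_i(0)=x_i$, and for small $\theta$,

$$1+\varepsilon/2\le v_i\le\kappa-\varepsilon .\tag{13}$$

**Safety.** Write $X_i=(1-\mu)X_i^0+\mu X_i^1$, where

$$X_i^0=x_i+A_i,\qquad X_i^1=Z_{b(i)}+h_i+\varepsilon t\,i/M .$$

Fix $i<j$. We claim that

$$X_j-X_i+K|z_j-z_i|\ge\sigma .\tag{14}$$

It suffices to prove this for $X^1$ at all times, and for $X^0$ when $t\le t_0$.

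Consider $X^1$, and note that $s+\varepsilon t/M\ge\sigma$. If $b(i)=b(j)$, the claim follows from Lemma 5(a). If $b(i)<b(j)$, then (9) and Lemma 5(b) give

$$Z_{b(j)}+h_j\ge Z_{b(i)+1}\ge Z_{b(i)}+h_i+s,$$

so $X_j^1-X_i^1\ge\sigma$.

Consider $X^0$ for $t\le t_0$. All the $D_b$ are then equal, so $X_j^0-X_i^0\ge x_j-x_i\ge0$. Also $|z_j-z_i|\ge|y_j-y_i|-\alpha\kappa t_0=|y_j-y_i|-\varepsilon R$. By Assumption 1 and (3),

$$X_j^0-X_i^0+K|z_j-z_i|\ge K\big(x_j-x_i+|y_j-y_i|-\varepsilon R\big)\ge(1-\varepsilon)KR\ge\sigma .$$

This proves (14).

The true ordinate is $Y_i=z_i+a_ie_i$, so $K|Y_i-z_i|\le C\theta d$. By the Cauchy–Schwarz inequality, (3) and (14),

$$\|\mathbf r_j-\mathbf r_i\|\ge\chi\big(X_j-X_i+K|Y_j-Y_i|\big)\ge(1+\varepsilon-C\theta)d\ge(1+\varepsilon/2)d\tag{15}$$

for small $\theta$. ∎

**Remark 2.** The schedule can be approximated safely with the maneuvers of the Change-u mode, which are smooth ramps of arbitrarily short duration to $v_{min}$ or $v_{max}$. Divide time into intervals of length $\varepsilon d/(4\kappa)$. In each interval, let an aircraft ramp to $v_{max}$ and later to $v_{min}$. By (13), if the ramps are short enough, the second one can be timed so that the distance flown in the interval equals that of (7). Positions then change by at most $\varepsilon d/4$, and (15) gives safety. Theorem 1 thus also holds with continuous speeds, arbitrary initial speeds in the band, and no Zeno behavior.

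## V. Unresolvable Fleets and the Critical Angle

### A. Fleet Construction

In this section $R>d$ is arbitrary, and the symbols $\varepsilon$, $\ell$, $n_j$ and $u_j$ are defined afresh. Fix $0<\varepsilon<1/(4\kappa+4)$ and set

$$W=\frac{2\kappa+2}{\rho d},\quad q=2\Big\lceil\frac{2W}d\Big\rceil+1,\quad \ell=\frac{(q+2)R}{\varepsilon},\quad P=\ell+(q+1)R,\quad d'=(1-\varepsilon)d .$$

These numbers do not depend on $\theta$. Implied constants may depend on them, but not on $\theta$ or on the index $j$ below.

The fleet is built from widths $w_0,\dots,w_J$. Put

$$u_j=\rho dw_j,\qquad n_j=\lceil\rho\ell w_j\rceil,\qquad \Delta_j=(n_j-1)d'-P .$$

We require

$$1+1/\kappa\le u_j\le2\kappa+2,\qquad 0\le w_{j+1}-w_j\le\alpha\Delta_j .\tag{16}$$

Then $n_j=O(1)$. Since $\ell\le n_jd/u_j$ and $(q+2)R=\varepsilon\ell\le\varepsilon n_jd$, the first condition in (16) gives

$$\Delta_j\ge n_jd\,(1-2\varepsilon-1/u_j)>0,\qquad q\le\varepsilon n_j .\tag{17}$$

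Stage $j$ of the fleet has two parts.

- The *group* $G_j$ consists of $n_j$ aircraft at $R$-separated points of the rectangle $[jP,\,jP+\ell]\times[-w_j/2,\,w_j/2]$.
- The *ladder* consists of $q$ aircraft, called rungs, at the abscissae $jP+\ell+mR$ for $1\le m\le q$. Their ordinates rise in equal steps from $-w_j/2$ to $w_j/2$ and then fall back in the same way. Each step is at most $d/2$.

All aircraft of stage $j$ are aimed at the point $(f_j,0)$, where $f_j=(j+1)P+w_j/\alpha$. Assumption 1 holds by construction. Every slope is at most $\alpha/2$ in absolute value, so Assumption 2 holds as well. Define

$$g_j=f_j+(n_j-1)d'=f_j+P+\Delta_j .$$

By (16), $f_j<f_{j+1}\le g_j=f_j+O(1)$.

Given a schedule, let $\tau_j$ be the time at which the last member of $G_j$ reaches the abscissa $f_j$. The speed bounds imply

$$\frac{w_j}{\alpha\kappa}\le\tau_j\le\frac{P+w_j/\alpha}{\cos(\theta/2)} .\tag{18}$$

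**Lemma 6.** *Let $\theta$ be sufficiently small and $j<J$. Under any safe schedule, every member of $G_{j+1}$ reaches the abscissa $g_j$ by time $\tau_j$.*

*Proof.* We first show that some member of $G_j$ has reached $g_j$ by time $\tau_j$. Otherwise, all $n_j$ members have abscissae in $[f_j,g_j)$ at that time, and two of these abscissae differ by less than $d'$. The corresponding ordinates are $O(\alpha)$. For small $\theta$, the two aircraft are then less than $d$ apart.

Next we show that the ladder prevents overtaking. Call two aircraft from stages $j$ and $j+1$ *linked* if their initial positions $(x,y)$ and $(x',y')$ satisfy $x<x'$ and $|y-y'|\le d/2$. The two may belong to the same stage.

The difference between the ordinates of their tracks is an affine function of the abscissa. Its absolute value is at most $d/2+\alpha P$ at $x'$, and is $O(\alpha)$ at $g_j$. For small $\theta$ it is therefore less than $d$ throughout $[x',g_j]$. Safety then forbids the two aircraft to draw level in this interval. By continuity, the front one reaches $g_j$ first.

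Every member of $G_j$ is linked to a rung on the rising half of the ladder of stage $j$, and consecutive rungs are linked. The ordinate of every member of $G_{j+1}$ is within $d/4+O(\alpha)$ of that of a rung on the falling half, so these two are linked as well. By transitivity, every member of $G_{j+1}$ reaches $g_j$ before any member of $G_j$ does. Together with the first paragraph, this proves the lemma. ∎

### B. Size of the Unresolvable Fleets

**Theorem 2.** *Let $R>d$, $\kappa>1$ and $\eta>0$. The following hold for all $\theta$ small enough in terms of $(R/d,\kappa,\eta)$.*

(i) *Some fleet of spread $\theta$ with at most $(1+\eta)\Lambda/\theta$ aircraft has no safe schedule.*

(ii) *Some fleet of spread $\theta$ with at most $(1+\eta)\,4\ln\kappa/(\rho d^2\theta)$ aircraft has no safe schedule with constant speeds.*

*Proof.* (i) Take $u_0=1+1/\kappa$ and $w_{j+1}=w_j+\alpha\Delta_j$. Stop at the first $J$ with $u_J\ge(1+\varepsilon)(\kappa+1)$. The increments of $u_j$ lie between two positive multiples of $\alpha$, so $J$ is finite and (16) holds for small $\theta$. The fleet is a horn that widens toward the front.

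With this choice, $f_{j+1}=g_j$. Under a safe schedule, Lemma 6 would give $\tau_{j+1}\le\tau_j$ for all $j<J$, and so $\tau_J\le\tau_0$. However, $w_J\ge(1+\varepsilon)\kappa w_0$. For small $\theta$, (18) then gives

$$\tau_J\ge\frac{(1+\varepsilon)w_0}{\alpha}>\frac{P+w_0/\alpha}{\cos(\theta/2)}\ge\tau_0 .$$

Hence no safe schedule exists.

It remains to count the aircraft. By (17), their number is $N\le(1+\varepsilon)\sum_{j\le J}n_j$, and for $j<J$,

$$\rho d^2\alpha\,n_j\le\frac{u_{j+1}-u_j}{1-2\varepsilon-1/u_j}.$$

The right sides form a Riemann sum of mesh $O(\alpha)$, and $n_J=O(1)$. Therefore

$$\limsup_{\theta\to0}N\theta\le\frac{1+\varepsilon}{\rho d^2}\int_{1+1/\kappa}^{(1+\varepsilon)(\kappa+1)}\frac{du}{1-2\varepsilon-1/u}.$$

As $\varepsilon\to0$, the integral tends to $F(\kappa+1)-F(1+1/\kappa)=\Phi(\kappa)$. A small enough $\varepsilon$ gives (i).

(ii) Take $u_j=2$ for all $j$, and write $w$, $n$ and $\Delta$ for the common values of $w_j$, $n_j$ and $\Delta_j$. Now $g_j=f_{j+1}+\Delta$. Let $H=P+w/\alpha$ and $J=\lceil(1+\varepsilon)(H/\Delta)\ln\kappa\rceil$.

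Suppose that a safe schedule has constant speeds. A member of $G_{j+1}$ starts at most $H$ behind the abscissa $f_{j+1}$. By Lemma 6, it is at least $\Delta$ beyond that abscissa at time $\tau_j$. Hence $\tau_{j+1}\le\tau_jH/(H+\Delta)$, and (18) gives

$$(1+\Delta/H)^J\le\tau_0/\tau_J\le\kappa\,(1+O(\alpha)).$$

The left side tends to $\kappa^{1+\varepsilon}$ as $\theta\to0$, which is a contradiction.

Finally, $N\le(1+\varepsilon)n(J+1)$, $\theta H\to2/(\rho d)$, and $\Delta\ge nd(1/2-2\varepsilon)$. Thus

$$\limsup_{\theta\to0}N\theta\le\frac{(1+\varepsilon)^2}{1-4\varepsilon}\cdot\frac{4\ln\kappa}{\rho d^2},$$

and a small enough $\varepsilon$ gives (ii). ∎

### C. The Critical Angle

Two elementary bounds cover the cases in which $R/d$ or $N$ is small.

**Lemma 7.** *For $R>d$ and $\kappa>1$,*

$$\liminf_{N\to\infty}N\theta_c^{\rm const}(N)\ge\Big(1-\frac1\kappa\Big)\Big(\frac Rd-1\Big),$$

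*and for every $N\ge2$,*

$$\theta_c(N)\le\frac{2(\kappa^2-1)}{\rho d^2}\cdot\frac{N}{(N-1)^2}.$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *Let $R>d$ and $\kappa>1$.*

(i) *The critical angle is of exact order $1/N$ as $N\to\infty$, and*

$$\Big(1-\frac{2d}R\Big)\Lambda\le\liminf_{N\to\infty}N\theta_c(N)\le\limsup_{N\to\infty}N\theta_c(N)\le\Lambda .$$

(ii) *There are $c_1,c_2>0$, depending only on $\kappa$, such that for all $R\ge3d$ and $N\ge2$,*

$$c_1\min\Big\{1,\frac{R^2}{Nd^2}\Big\}\le\theta_c(N)\le c_2\min\Big\{1,\frac{R^2}{Nd^2}\Big\}.$$

(iii) *With constant speeds,*

$$\limsup_{N\to\infty}N\theta_c^{\rm const}(N)\le2\sqrt3\,(R/d)^2\ln\kappa.$$

*If $R/d$ is large enough in terms of $\kappa$, then $\theta_c^{\rm const}(N)<\theta_c(N)$ for all large $N$.*

*Proof.* A fleet of spread $\theta$ also has every larger spread. An unresolvable fleet of spread $\theta$ with at most $N$ aircraft therefore shows that $\theta_c(N)\le\theta$.

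(i) For the upper bound, apply Theorem 2(i) with $\theta=(1+\eta)\Lambda/N$, and let $\eta\to0$. The displayed lower bound is trivial for $R\le2d$. For $R>2d$, apply Theorem 1 with $\theta=(1-2\delta-\eta)\Lambda/N$, and let $\eta\to0$. Since $\theta_c\ge\theta_c^{\rm const}$, Lemma 7 shows that the lower limit is positive for every $R>d$.

(ii) Theorem 1 with $\eta=1/6$ gives $\theta_c(N)\ge\min\{\theta_*,\Lambda/(6N)\}$. The upper bound follows from Lemma 7 and $\theta_c(N)\le\pi$.

(iii) The bound follows from Theorem 2(ii) as in part (i). Since $\kappa-1/\kappa=2\sinh(\ln\kappa)>2\ln\kappa$, we have $(1-2d/R)\Phi(\kappa)>4\ln\kappa$ for large $R/d$. Part (i) then gives the strict inequality. ∎

**Remark 3.** The second bound of Lemma 7 comes from aiming all aircraft at one point. Its constant $2(\kappa^2-1)$ exceeds $\Phi(\kappa)$ for every $\kappa>1$, because both vanish at $\kappa=1$ and $\Phi'(\kappa)=(1+1/\kappa)^2<4\kappa$. That bound grows quadratically in $\kappa$, whereas $\Lambda$ grows linearly and the constant-speed bound grows logarithmically.

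## VI. Numerical Values

The table evaluates the bounds on the limit points of $N\theta_c(N)$ and $N\theta_c^{\rm const}(N)$. Angles are in radians, and entries are rounded outward. The first row uses the simulation parameters of [8].

| $\kappa$ | $R/d$ | Lower bound | Upper bound $\Lambda$ | One-point upper bound | Constant-speed upper bound |
|---|---|---|---|---|---|
| 1.5 | 4 | 11.3 | 22.8 | 34.7 | 22.5 |
| 1.5 | 20 | 512 | 570 | 867 | 562 |
| 3 | 50 | 10109 | 10531 | 34642 | 9515 |

In the last row, the two main bounds differ by about 4%, and constant speeds provably fall short of both.

## VII. Conclusions and Future Work

The critical angle of the Change-u mode has no positive counterpart that is independent of $N$. It decays as $1/N$, and we determined the coefficient up to a factor $1-2d/R$. Thus a protocol that is to be safe for arbitrarily many aircraft must use turns, however small the permitted spread of headings is.

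Several questions remain open. We have not proved that $N\theta_c(N)$ converges for fixed $R/d$. The sharp constant is obtained by letting $N\to\infty$ before $R/d\to\infty$, and it may be different when the spread is held fixed. For constant speeds, our lower bound is linear in $R/d$ while our upper bound is quadratic. Finally, the schedule uses the initial states of the whole fleet and does not limit accelerations. Theorem 2 applies unchanged to distributed protocols and to aircraft with bounded acceleration, but a matching guarantee for them would need further work.

## Appendix

### A. Proof of Lemma 4

Let $\Omega$ be the union of the discs of radius $r=c/2=R/\sqrt3$ centered at the $n$ points. We bound its area from both sides.

**Lower bound.** The inequality $\operatorname{area}(\Omega)\ge n/\rho$ is the classical estimate for truncated Voronoi cells [10]. We recall its proof.

Fix one disc. The bisector between its center and another of the points cuts off a cap, possibly empty, of central angle $\beta\le\pi/3$. These caps have disjoint interiors. Indeed, a common interior point of two caps would be at distance less than $r$ from three of the points, and two of those would be less than $\sqrt3r=R$ apart. Hence the angles $\beta$ sum to at most $2\pi$.

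Since $\sin\beta/\beta$ is decreasing, a cap has area

$$\frac{r^2}2(\beta-\sin\beta)\le\frac{r^2\beta}2\Big(1-\frac{3\sqrt3}{2\pi}\Big).$$

The part of the disc inside its own Voronoi cell thus has area at least $3\sqrt3r^2/2=1/\rho$. Summing over the discs gives the bound.

**Upper bound.** The discs that meet the vertical line with abscissa $x$ have indices in $I(x)=\{m:|x_m-x|\le c/2\}$. This is a set of consecutive integers. The section of $\Omega$ by the line therefore has length at most

$$w+c+\sum_{m:\ m,\,m+1\in I(x)}|z_{m+1}-z_m| .$$

Nonempty sections occur only in an $x$-interval of length $\ell+c$. Each term of the sum is present for a set of $x$ of measure at most $c$. Integration gives $\operatorname{area}(\Omega)\le(\ell+c)(w+c)+cV$. The lemma follows because $\rho c=4/(3R)$. ∎

### B. Proof of Lemma 7

**First bound.** Let $\theta$ be so small that $\bar k=\kappa\cos(\theta/2)>1$. Label the aircraft so that their initial abscissae are nondecreasing, and set

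$$X_i(t)=x_i+t+(\bar k-1)\,t\,i/N.$$

The speeds are constant and admissible. For $t\ge Nd/(\bar k-1)$, any two abscissae differ by at least $d$. Before that time, no gap between abscissae has decreased, and each difference of ordinates has changed by at most $\alpha\bar kNd/(\bar k-1)$. The schedule is thus safe whenever $N\alpha\le(1-1/\bar k)(R/d-1)$. Letting $\theta\to0$ gives the first bound.

**Second bound.** Consider an annular sector of angle $\theta$ with radii $L/\kappa$ and $L$. Choose $L$ so that $\rho\theta L^2(1-\kappa^{-2})/2=N$. Place $N$ aircraft at $R$-separated points of the sector, and aim them all at its apex.

All of them reach the apex during the time interval $[L/\kappa^2,L]$. When one is at the apex, the next is at least $d$ away, so arrivals are at least $d/\kappa$ apart in time. Safety therefore requires $(N-1)d\le\kappa L(1-\kappa^{-2})$. Squaring and substituting for $L^2$ gives

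$$(N-1)^2d^2\le\frac{2(\kappa^2-1)N}{\rho\theta},$$

which is the second bound. ∎
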